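# Wald-type inference under the $f$-sensitivity model: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Ren and Zhou bound counterfactual means under the $f$-sensitivity model by the value of a distributionally robust program. Their main theorem states that a debiased estimator of this value is asymptotically normal and supports Wald-type inference, even when the nuisance functions are estimated slowly. Its proof uses infinite-dimensional Lagrangian duality, an interpolation inequality for smooth functions, and a five-term error decomposition.

We give a proof that needs none of these. A quadratic upper bound on the conditional dual risk identifies the value of the program and also controls the bias from estimating the dual variables. A standard cross-fitting argument then gives the limit law and the consistency of the variance estimator. The printed statement needs two corrections, both implicit in its original proof, and we show by example that they cannot be avoided.

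## 1 Introduction

An observational study can rarely exclude unmeasured confounding. Sensitivity analysis responds by limiting the strength of the confounding and reporting the range of effects compatible with that limit. Tan (2006) limits the selection bias pointwise. Jin, Ren and Zhou (2022), henceforth JRZ, limit it on average, and they construct confidence intervals for the endpoints of the resulting range. This paper concerns the proof that those intervals are valid.

We observe $n$ independent copies of $(X,T,Y)$, where $X$ is a covariate, $T\in\{0,1\}$ is the treatment, and $Y=Y(T)$ is the realized potential outcome. Let $p_t=\mathbb P(T=t)>0$. We write $\mathbb P_t$, $\mathbb E_t$ and $\operatorname{Var}_t$ for the law, mean and variance given $T=t$. The Euclidean norm is $|\cdot|$ and the $L_2(\mathbb P_1)$ norm is $\|\cdot\|$. Fitted functions are held fixed inside $\mathbb E_t$ and $\|\cdot\|$. The following assumption is in force throughout.

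**Assumption 1 (Overlap and integrability).** The density ratio $r=\mathrm d\mathbb P_{X\mid T=0}/\mathrm d\mathbb P_{X\mid T=1}$ exists and satisfies $0<r\le B$ for a constant $B$. Also, $\mathbb E_1|Y|<\infty$.

Our target is Theorem 3 of JRZ. We simplify its proof in three places.

- *No duality theorem.* JRZ split their program over $x$, apply a duality theorem of Luenberger (1997) under Slater's condition, and reassemble the solutions. We read the worst-case weight off the dual loss. It is feasible because a linear function lying below $M|v|^2$ near $v=0$ must vanish.
- *No interpolation.* JRZ pass from $L_2$ to uniform convergence of the fitted dual variables by Lemma 2 of Chen and Shen (1998), which requires smoothness in $x$. We replace this step with one pointwise inequality. Neither smoothness nor uniform convergence is needed.
- *One estimate for normality and studentization.* JRZ bound five empirical sums and then analyze the variance estimator separately. We take the norm and the mean of one two-term identity, and both conclusions follow.

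Appendix A contains the whole proof. It uses only the inequalities of Cauchy–Schwarz, Jensen and Markov, the law of large numbers, the central limit theorem and Slutsky's lemma.

## 2 The $f$-sensitivity model

### 2.1 The selection condition and the bound

Fix $\rho>0$ and a continuous convex function $f:[0,\infty)\to\mathbb R$ with $f(1)=0$. Let $U$ be an unmeasured confounder, and let $\mathrm{OR}$ be the odds of treatment given $X$ divided by the odds given $(X,U)$. The $(f,\rho)$-selection condition asks that $\mathbb E_1[f(\mathrm{OR})\mid X]\le\rho$ and $\mathbb E_0[f(1/\mathrm{OR})\mid X]\le\rho$.

Call a measurable weight $w=w(X,Y)\ge0$ *feasible* if $\mathbb E_1[w\mid X]=1$ and $\mathbb E_1[f(w)\mid X]\le\rho$ almost surely. The estimand is

$$
\mu=\inf_{w\text{ feasible}}\ \mathbb E_1\big[r(X)\,\mathbb E_1[Yw\mid X]\big].
$$

This is the quantity $\mu_{1,0}^-$ of JRZ, whose optimization variable is $L=rw$. Under the selection condition it is a lower bound on $\mathbb E[Y(1)\mid T=0]$. That fact motivates $\mu$ but plays no part in our proofs.

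Continuity of $f$ is only a normalization. Replacing $f(0)$ by $f(0+)$ leaves the conjugate of $f$ unchanged. It also leaves $\mu$ unchanged, as one sees by replacing $w$ with $(1-\delta)w+\delta$ and letting $\delta\downarrow0$.

### 2.2 Related work

The model, the estimator and the three theorems below are due to JRZ. Our numbering of their results and our comments refer to their arXiv version; we have not examined the proofs in the supplement to the journal version. The closest later result is that of Wang, Ren, Zhan and Zhou (2024), who prove an analogous limit theorem for policy values. They treat the KL divergence with bounded outcomes, rely on strong duality, and assume uniform consistency of the fitted dual variables. Kallus and Oprescu (2022) use the same dual loss as a pseudo-outcome for conditional $f$-risks.

The dual formula for an $f$-divergence ball is classical (Ben-Tal et al., 2013; Duchi and Namkoong, 2021). So is the recovery of a primal solution from dual optimality conditions (Rockafellar, 1970), which Gao and Kleywegt (2023) use to prove duality for Wasserstein balls.

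Our sampling argument is the standard one for augmented weighting and cross-fitting (Schick, 1986; Robins, Rotnitzky and Zhao, 1994; Chernozhukov et al., 2018). Ohnishi (2026) also handles stratified folds by conditioning on the treatment labels. We take the idea of centering at the value of the *fitted* dual variables from Ji, Lei and Spector (2023). For the associated one-sided validity, see also Dorn, Guo and Kallus (2021).

Our contribution is the observation, in Proposition 1, that one quadratic bound supplies by elementary means all the optimization theory this theorem needs.

## 3 Duality and estimation under the model

### 3.1 From the dual to the primal

Collect the slacks of the two constraints in $G(w)=(\rho-f(w),\,1-w)$. For $\theta=(\alpha,\eta)\in[0,\infty)\times\mathbb R$, define

$$
\ell(\theta,y)=\sup_{w\ge0}\{\theta\cdot G(w)-yw\},
\qquad
R_x(\theta)=\mathbb E_1[\ell(\theta,Y)\mid X=x]. \tag{1}
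$$

For $\alpha>0$ this is the loss of JRZ,

$$
\ell(\theta,y)=\alpha f^*\Big(-\frac{y+\eta}{\alpha}\Big)+\eta+\alpha\rho,
\qquad f^*(s)=\sup_{w\ge0}\{sw-f(w)\}.
$$

For a measurable function $\theta(\cdot)$, let $H_\theta=\ell(\theta(X),Y)$. We call $D(\theta)=-\mathbb E_1[rH_\theta]$ its *dual value*.

**Assumption 2.** There are a measurable function $\theta^*=(\alpha^*,\eta^*)$ and constants $\epsilon,M>0$ such that $\alpha^*>\epsilon$, $\|H_{\theta^*}\|<\infty$, and, for almost every $x$,

$$
R_x(\theta^*(x)+v)-R_x(\theta^*(x))\le M|v|^2\qquad\text{for all }|v|\le\epsilon. \tag{2}
$$

Section 4.2 shows that the regularity conditions of JRZ imply (2) at their dual optimizer.

**Proposition 1.** Let $\theta(\cdot)$ be measurable with $\|H_\theta\|<\infty$. Then $D(\theta)\le\mu$. Under Assumption 2, moreover, $D(\theta^*)=\mu$ and

$$
0\le\mu-D(\theta)\le BM\|\theta-\theta^*\|^2+\frac B\epsilon\,\|\theta-\theta^*\|\,\|H_\theta-H_{\theta^*}\|. \tag{3}
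$$

The proof is in Appendix A.1. The last term of (3) accounts for the covariate values at which $\theta(x)$ is far from $\theta^*(x)$.

### 3.2 The cross-fitted estimator

Split each treatment group $t$ at random into folds $\mathcal I_t^{(1)},\mathcal I_t^{(2)},\mathcal I_t^{(3)}$, whose sizes $n_{tj}$ differ by at most one. Let $\widehat{\mathbb E}_{tj}$ denote the average over $\mathcal I_t^{(j)}$. Fold indices are taken modulo 3.

For each $j$, fit $\hat r^{(j)}$ and $\hat\theta^{(j)}$ on fold $j+1$, and put $\hat H^{(j)}=H_{\hat\theta^{(j)}}$. On fold $j+2$, fit an estimator $\hat h^{(j)}$ of $\bar h^{(j)}(x)=\mathbb E_1[\hat H^{(j)}\mid X=x]$. The fitting methods are arbitrary. The scores and the estimator are

$$
\hat d_1^{(j)}=\hat r^{(j)}\big(\hat H^{(j)}-\hat h^{(j)}\big),\qquad
\hat d_0^{(j)}=\hat h^{(j)},\qquad
\hat\mu=-\frac13\sum_{j=1}^3\sum_{t=0}^1\widehat{\mathbb E}_{tj}\,\hat d_t^{(j)}.
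$$

Assign to each unit the score of its own group and fold. Let $s_t^2$ be the empirical variance of the scores in group $t$, and let $\hat p_t$ be the fraction of units in that group. Set $\hat\sigma^2=s_1^2/\hat p_1+s_0^2/\hat p_0$. These are exactly the estimators of JRZ. From now on we drop the superscript $(j)$ in statements that apply to every fold.

## 4 Theoretical guarantees

We first state the main theorem, then compare it with the original statement, and finally record two companion results.

### 4.1 Wald-type inference for $\mu$

**Assumption 3.** For each fold:

- (i) $\|\hat r-r\|\,\|\hat h-\bar h\|=o_P(n^{-1/2})$;
- (ii) $\|\hat h-\bar h\|=o_P(1)$ and $\|(\hat r-r)(\hat H-\hat h)\|=o_P(1)$;
- (iii) $\|\hat\theta-\theta^*\|+\|\hat H-H_{\theta^*}\|=o_P(n^{-1/4})$.

Condition (ii) says that both nuisance estimators are consistent (see Remark 1). For $H\in L_2(\mathbb P_1)$, write $h=\mathbb E_1[H\mid X]$ and

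$$
\sigma^2(H)=\frac{\operatorname{Var}_1\big(r(H-h)\big)}{p_1}+\frac{\operatorname{Var}_0(h)}{p_0}.
$$

**Theorem 1 (JRZ, Theorem 3).** Suppose Assumptions 1–3 hold, and let $\sigma^2=\sigma^2(H_{\theta^*})$. Then

$$
\sqrt n(\hat\mu-\mu)\rightsquigarrow N(0,\sigma^2)
\qquad\text{and}\qquad
\hat\sigma^2\xrightarrow{P}\sigma^2 .
$$

If $\sigma>0$, then $\sqrt n(\hat\mu-\mu)/\hat\sigma\rightsquigarrow N(0,1)$.

The proof, in Appendix A, combines Proposition 1 with the following statement, which involves no optimization.

**Proposition 2.** Suppose Assumption 3(i)–(ii) holds, and that in each fold $\|\hat H-H\|=o_P(1)$ for one fixed $H\in L_2(\mathbb P_1)$. Let $\tilde\mu=\frac13\sum_jD(\hat\theta^{(j)})$. Then $\sqrt n(\hat\mu-\tilde\mu)\rightsquigarrow N(0,\sigma^2(H))$ and $\hat\sigma^2\xrightarrow{P}\sigma^2(H)$.

### 4.2 Comparison with the original statement

JRZ take $r$ to be bounded above and away from zero (footnote to their Assumption 1), and $\alpha^*$ to be bounded away from zero (after their Proposition 4). Their conclusion presupposes a finite variance, hence $\|H_{\theta^*}\|<\infty$, and a positive one for studentization.

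Their Assumption 4 has three parts. The first is $\mathbb E_1[\nabla_\theta\ell(\theta^*(X),Y)\mid X]=0$. The second is the Taylor bound

$$
\big|\ell(\theta^*(x)+v,y)-\ell(\theta^*(x),y)-v\cdot\nabla_\theta\ell(\theta^*(x),y)\big|\le K(x,y)|v|^2,
\qquad \mathbb E_1[K\mid X]\le M, \tag{4}
$$

for $v$ in a neighborhood of zero. As in their proof, we take this neighborhood to be a ball $|v|\le\epsilon$ that does not depend on $x$. Averaging (4) over $Y$ given $X=x$ gives (2).

The third part is $\|H_\theta-H_{\theta^*}\|=O(\|\theta-\theta^*\|)$ near $\theta^*$. Their Assumption 5 consists of (i) and $\|\hat\theta-\theta^*\|=o_P(n^{-1/4})$, so (iii) follows.

Two differences from the printed statement remain. In both, we follow what the original proof does.

1. *Centering.* With $H=H_{\theta^*}$, the printed variance is that of $\frac{T}{p_1}r(H-h)+\frac{1-T}{p_0}h$, which equals $\sigma^2+(p_1/p_0)\mu^2$. The last $h$ should be $h-\mathbb E_0h$. The proof in their Appendix C.4 arrives at our $\sigma^2$.
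2. *Consistency.* Condition (ii) is not printed, but that proof uses it. It invokes $\|\hat h-\bar h\|=o_P(1)$, the consistency of $\hat r$, and $\|\hat r(\hat H-\hat h)-r(H-h)\|=o_P(1)$. Given the first of these and (iii), identity (7) below shows that the last is equivalent to the second half of (ii).

Appendix C shows that the printed variance is incorrect, and that both limit laws can fail if either half of (ii) is dropped. Theorem 1 is therefore the full result that the argument of JRZ establishes, under weaker regularity conditions.

**Remark 1.** Suppose $\hat r$ is uniformly bounded, as in Assumption 3 of JRZ. Then the second half of (ii) follows from $\|\hat r-r\|=o_P(1)$ and the other conditions. Indeed, let $|\hat r-r|\le C$, $H=H_{\theta^*}$ and $V=H-h$. For every $a>0$,

$$
\|(\hat r-r)(\hat H-\hat h)\|\le C\big(2\|\hat H-H\|+\|\hat h-\bar h\|\big)+a\|\hat r-r\|+C\big\|V\mathbf 1\{|V|>a\}\big\|.
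$$

Let $n\to\infty$ and then $a\to\infty$.

### 4.3 Double consistency and misspecified dual variables

The same ingredients give the other two guarantees of JRZ for $\hat\mu$. Their proofs are in Appendix B, and Theorem 1 does not depend on them.

**Theorem 2 (JRZ, Theorem 2).** Suppose $\|\hat\theta-\theta^\diamond\|_\infty=o_P(1)$ for a fixed $\theta^\diamond=(\alpha^\diamond,\eta^\diamond)$ with $\alpha^\diamond>\epsilon$, and that

$$
|\ell(\theta^\diamond(x)+v,y)-\ell(\theta^\diamond(x),y)|\le K(x,y)|v|\quad\text{for }|v|\le\epsilon,
\qquad \mathbb E_1[K^2\mid X]\le M .
$$

Suppose also that $\|\hat r\|_\infty$, $\|\hat H\|$ and $\|\hat h\|$ are bounded. If $\|\hat r-r\|=o_P(1)$ or $\|\hat h-\bar h\|=o_P(1)$, then $\hat\mu\xrightarrow{P}D(\theta^\diamond)\le\mu$. The limit equals $\mu$ if $\theta^\diamond(x)$ minimizes $R_x$ for almost every $x$.

**Theorem 3 (JRZ, Theorem 4).** Suppose Assumption 3 and (4) hold with a fixed $\theta^\diamond$ in place of $\theta^*$, where $\|H_{\theta^\diamond}\|<\infty$ and $\|\hat\theta-\theta^\diamond\|_\infty=o_P(1)$. Suppose $\hat\theta$ lies in a class $\Theta_n$ such that

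$$
\mathbb E_1\big[r\,(\theta-\theta^\diamond)\cdot\nabla_\theta\ell(\theta^\diamond(X),Y)\big]=0
\quad\text{whenever }\theta\in\Theta_n\text{ and }\|\theta-\theta^\diamond\|_\infty\le\epsilon .
$$

Then the conclusions of Theorem 1 hold with $\mu$ replaced by $D(\theta^\diamond)\le\mu$ and with $\sigma^2=\sigma^2(H_{\theta^\diamond})$.

## 5 Discussion

We close with three comments on the scope of the argument.

**Regularity.** Assumption 2 concerns only the conditional risk. Theorem 1 therefore requires no differentiability of $f^*$, no exchange of derivative and expectation, and no topology on the covariate space.

**Other bounds.** Replacing $Y$ by $-Y$ gives the upper bound on $\mathbb E[Y(1)\mid T=0]$. Exchanging the two groups gives the bounds on $\mathbb E[Y(0)\mid T=1]$.

**Results we do not reprove.** We establish strong duality under the hypotheses of the theorems above, not in the generality of Proposition 3 of JRZ. We also leave aside their sieve rates (their Theorem 1). Those rates are one way to verify the hypothesis on $\hat\theta$, and the inference theorem does not depend on them.

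## Appendix A. Proof of the main theorem

### A.1 Proof of Proposition 1

**Weak duality.** If $w$ is feasible, then $\theta(X)\cdot\mathbb E_1[G(w)\mid X]\ge0$. So (1) gives $\mathbb E_1[Yw\mid X]\ge-\mathbb E_1[H_\theta\mid X]$. Multiplying by $r$ and integrating yields $\mu\ge D(\theta)$.

**Equality at $\theta^*$.** Write $H=H_{\theta^*}$. By (2), $\ell(\theta^*+v,Y)$ is conditionally integrable for $|v|\le\epsilon$. In particular, almost surely,

$$
\theta^*\cdot G(w)-Yw\le\ell\big(\theta^*-(0,\epsilon),Y\big)+\epsilon(1-w)\to-\infty\qquad\text{as }w\to\infty,
$$

so the supremum defining $H$ is attained. Let $w^*$ be the smallest maximizer. It is a nondecreasing function of $-(Y+\eta^*)/\alpha^*$, hence measurable. Since $H=\theta^*\cdot G(w^*)-Yw^*$, definition (1) gives

$$
v\cdot G(w^*)\le\ell(\theta^*+v,Y)-H. \tag{5}
$$

The choices $v=(\pm\epsilon,0)$ and $v=(0,\pm\epsilon)$ show that $G(w^*)$ is conditionally integrable. By (5) and (2), for almost every $x$,

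$$
v\cdot\mathbb E_1[G(w^*)\mid X=x]\le M|v|^2\qquad\text{for all }|v|\le\epsilon .
$$

This forces $\mathbb E_1[G(w^*)\mid X]=0$. Hence $w^*$ is feasible and $\mathbb E_1[Yw^*\mid X]=-\mathbb E_1[H\mid X]$. It follows that $\mu\le D(\theta^*)$, and weak duality gives equality.

**The gap.** Let $\Delta=\theta-\theta^*$. Almost surely,

$$
\mathbb E_1[H_\theta-H\mid X]\le M|\Delta|^2+\frac{|\Delta|}{\epsilon}\,\mathbb E_1\big[\,|H_\theta-H|\;\big|\;X\big]. \tag{6}
$$

Indeed, where $|\Delta|\le\epsilon$ the first term alone is an upper bound by (2), and elsewhere the second term alone is one. Multiply (6) by $r\le B$, integrate, and apply Cauchy–Schwarz to obtain (3). ∎

### A.2 Proof of Proposition 2

**The scores.** Let $d_1=r(H-h)$ and $d_0=h$. In each fold,

$$
\hat d_1=r(\hat H-\hat h)+(\hat r-r)(\hat H-\hat h). \tag{7}
$$

By Jensen's inequality and (ii), $\|\hat h-h\|\le\|\hat h-\bar h\|+\|\hat H-H\|=o_P(1)$. Together with (7), (ii) and $r\le B$, this gives

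$$
\mathbb E_t(\hat d_t-d_t)^2=o_P(1),\qquad t=0,1. \tag{8}
$$

Next take means in (7), conditioning on $X$ in the last term. Since $\mathbb E_1[r\hat h]=\mathbb E_0\hat h$,

$$
\mathbb E_1\hat d_1+\mathbb E_0\hat d_0=-D(\hat\theta)+\mathbb E_1\big[(\hat r-r)(\bar h-\hat h)\big]. \tag{9}
$$

The last term is $o_P(n^{-1/2})$ by Cauchy–Schwarz and (i).

**Sampling.** Let $\mathcal F_j$ be generated by all treatments, all fold labels, the observations outside fold $j$, and any randomness in the fitting methods. Given $\mathcal F_j$, the function $u=\hat d_t^{(j)}-d_t$ is fixed and the observations in $\mathcal I_t^{(j)}$ are i.i.d. from $\mathbb P_t$. Hence each of

$$
n_{tj}\big\{(\widehat{\mathbb E}_{tj}-\mathbb E_t)u\big\}^2
\qquad\text{and}\qquad
\widehat{\mathbb E}_{tj}u^2 \tag{10}
$$

has conditional mean at most $\mathbb E_tu^2$, which is $o_P(1)$ by (8). For $A\ge0$, Markov's inequality gives $\mathbb P(A>\delta)\le\mathbb E\min\{1,\mathbb E[A\mid\mathcal F_j]/\delta\}$. So both quantities in (10) are $o_P(1)$.

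**Normality.** Since $n_{tj}/n\to p_t/3$ almost surely, (9) and the bound on the first quantity in (10) give

$$
\sqrt n(\hat\mu-\tilde\mu)=-\frac13\sum_{t,j}\sqrt n\,(\widehat{\mathbb E}_{tj}-\mathbb E_t)d_t+o_P(1).
$$

Given the treatments and fold labels, the six summands are independent, and each is a scaled, centered i.i.d. average. By the central limit theorem, the leading term converges conditionally, and hence unconditionally, to a centered normal law with variance

$$
\frac19\sum_{t,j}\frac{3\operatorname{Var}_t(d_t)}{p_t}=\sigma^2(H).
$$

**The variance estimator.** The empirical standard deviation is a seminorm bounded by the root mean square. By the bound on the second quantity in (10), replacing the fitted scores with $d_t$ therefore changes $s_t$ by $o_P(1)$. The law of large numbers now gives $s_t^2\xrightarrow{P}\operatorname{Var}_t(d_t)$ and $\hat p_t\xrightarrow{P}p_t$. ∎

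### A.3 Proof of Theorem 1

Apply (3) to each $\hat\theta^{(j)}$. By (iii), $0\le\mu-\tilde\mu=o_P(n^{-1/2})$. Proposition 2 with $H=H_{\theta^*}$ and Slutsky's lemma finish the proof. ∎

## Appendix B. Proofs of the companion results

### B.1 Proof of Theorem 2

Given $\mathcal F_j$, the sum $\sum_t\widehat{\mathbb E}_{tj}\hat d_t$ has variance $O_P(1/n)$, and its mean is given by the exact identity (9). The last term of (9) is $o_P(1)$, because one factor tends to zero in norm and the other is bounded. With probability tending to one,

$$
\|\hat H-H_{\theta^\diamond}\|\le\sqrt M\,\|\hat\theta-\theta^\diamond\|_\infty .
$$

Hence $\hat\mu\xrightarrow{P}D(\theta^\diamond)$, and $D(\theta^\diamond)\le\mu$ by Proposition 1.

Now suppose $\theta^\diamond(x)$ minimizes $R_x$. As in A.1, it suffices to find a measurable maximizer $w$ in (1) at $\theta^\diamond$ with $\mathbb E_1[G(w)\mid X]=0$. The risk may now have a kink, so the choice of maximizer matters.

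The loss is finite near $\theta^\diamond$, so the argument in A.1 shows that the maximizers form a compact interval $[w_-,w_+]$ with measurable endpoints. Since $\alpha^\diamond>0$, both $f$ and $G$ are affine on this interval. By (5) at $\theta^\diamond$, we have $|G|\le K$ there. For measurable $\lambda(X,Y)\in[0,1]$, put

$$
k_\lambda=\mathbb E_1\big[G\big(w_-+\lambda(w_+-w_-)\big)\;\big|\;X\big],\qquad\text{so that }|k_\lambda|\le\sqrt M .
$$

The map $\lambda\mapsto k_\lambda$ is affine and $L_2$-continuous on a weakly compact convex set. Its image therefore has an element $k$ of least norm, and $\mathbb E_1[k\cdot k_\lambda]\ge\|k\|^2$ for every $\lambda$.

For a closed proper convex $f$, the subdifferential $\partial f^*(s)$ is the set of maximizers of $sw-f(w)$ (Rockafellar, 1970, Theorem 23.5). By the chain rule, the one-sided derivative of $\ell(\cdot,Y)$ at $\theta^\diamond$ in direction $v$ is thus $\max_\pm v\cdot G(w_\pm)$. Minimality and dominated convergence give

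$$
0\le\lim_{\tau\downarrow0}\frac{\mathbb E_1[H_{\theta^\diamond-\tau k}-H_{\theta^\diamond}]}{\tau}
=\mathbb E_1\max_\pm\{-k\cdot G(w_\pm)\}
=-\mathbb E_1[k\cdot k_\lambda]\le-\|k\|^2,
$$

where $\lambda(X,Y)\in\{0,1\}$ selects the maximizing endpoint. So $k=0$, as required. ∎

### B.2 Proof of Theorem 3

With probability tending to one, $\|\hat\theta-\theta^\diamond\|_\infty\le\epsilon$. On this event, (4) and the first-order condition on $\Theta_n$ give

$$
|D(\hat\theta)-D(\theta^\diamond)|\le BM\|\hat\theta-\theta^\diamond\|^2=o_P(n^{-1/2}).
$$

Apply Proposition 2 with $H=H_{\theta^\diamond}$. Proposition 1 gives $D(\theta^\diamond)\le\mu$. ∎

## Appendix C. Necessity of the two corrections

Let $X$, $T$ and $Y$ be independent, with $X$ uniform on $\{-1,1\}$, $T$ uniform on $\{0,1\}$, and $Y\sim N(0,1)$. Take $f(w)=w\log w$ and $\rho=1/2$. Then

$$
r=1,\qquad\theta^*=(1,-\tfrac12),\qquad H=w^*=e^{-Y-1/2},\qquad h=1,\qquad\mu=-1 .
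$$

With $\kappa=\operatorname{Var}(H)=e-1$, we have $\sigma^2=2\kappa$.

Assumption 4 of JRZ holds here. The gradient $G(w^*)$ has mean zero, $X$ takes only two values, and the first two derivatives of $\ell$ near $\theta^*$ are bounded by $Ce^{C|y|}$. In every case below, $\hat\theta=\theta^*$ and one of $\hat r,\hat h$ is exact, so their Assumption 5 holds as well.

**Centering.** Take $\hat r=\hat h=1$. The central limit theorem gives $\sqrt n(\hat\mu-\mu)\rightsquigarrow N(0,2\kappa)$. The printed variance is $2\kappa+1$.

**Consistency.** Let $Z_j=\sqrt{n_{1j}/\kappa}\;\widehat{\mathbb E}_{1j}(H-1)$ and $c_j=1+\mathbf 1\{Z_j>0\}$. Let $W_j=\sqrt{n/12}\,(\widehat{\mathbb E}_{0j}-\widehat{\mathbb E}_{1j})X$. The six variables $Z_j,W_j$ converge jointly to independent standard normals.

If $\hat r^{(j)}=c_{j+1}$ and $\hat h^{(j)}=1$, only the second half of (ii) fails. Up to $o_P(1)$,

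$$
\sqrt n(\hat\mu-\mu)=-\sqrt{\tfrac{2\kappa}3}\sum_jc_{j+1}Z_j,
\qquad
\hat\sigma^2=\tfrac{2\kappa}3\sum_jc_j^2 .
$$

If $\hat r^{(j)}=1$ and $\hat h^{(j)}(x)=1+c_{j+2}\,x$, only the first half fails. Up to $o_P(1)$,

$$
\sqrt n(\hat\mu-\mu)=-\sqrt{\tfrac23}\sum_j\big(\sqrt\kappa\,Z_j+\sqrt2\,c_{j+2}W_j\big),
\qquad
\hat\sigma^2=\tfrac23\sum_j(\kappa+2c_j^2).
$$

The limit laws of $\sqrt n(\hat\mu-\mu)$ have variances $5\kappa$ and $2\kappa+10$, respectively. Neither equals $\sigma^2$ or the printed variance.

Finally, consider the limits of the studentized statistics. The terms in $W_j$ have mean zero. In both cases the coefficient of $-Z_j$ is positive, depends on $Z_j$ only through its sign, and is strictly smaller when $Z_j>0$. Each limit therefore has strictly positive mean and is not $N(0,1)$.
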